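\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\alice}{\mathsf{A}}
\newcommand{\bob}{\mathsf{B}}
\newcommand{\eve}{\mathsf{E}}
\newcommand{\Cl}{C_{\mathrm{lin}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{remark}{\par\smallskip\noindent\textbf{Remark:}}{\par\smallskip}

\title{The Large-Field Linear Secret Key Capacity of\\ Non-coherent Networks with Any Number of Terminals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In each time-slot a source injects $n_\alice$ packets of length $\ell$ into a non-coherent network over $\F_q$. Each of $m$ trusted terminals receives uniformly random linear combinations of them, and a passive eavesdropper receives $n_\eve<n_\alice$ such combinations. The trusted nodes discuss in public to agree on a secret key.

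For every $m$ and all numbers of received packets, we determine the key capacity of \emph{linear} protocols up to a term that stays bounded as $q$ grows. If every terminal receives $n_\bob$ packets, $n_\bob$ divides $n_\alice$, and $m\ge n_\alice/n_\bob$, we also prove a matching converse for \emph{arbitrary} protocols: the capacity is asymptotic to $n_\bob(1-n_\eve/n_\alice)\ell\log q$ as $q,\ell\to\infty$. For $n_\bob=n_\eve$ we find the cost of limited delay. With a fixed number $N$ of time-slots, a large field and long packets, the best linear rate has order $m^{-1/\kappa}$, where $\kappa=Nn_\bob(n_\alice-n_\bob)$. For $N=1$, $n_\alice=3$ and $n_\bob=n_\eve=2$, its limit over large prime fields is the reciprocal of the Waldschmidt constant of $m$ very general points in the plane.
\end{abstract}

\section{Introduction}

In the secure network coding problem of Cai and Yeung \cite{CY}, the secrecy capacity is the min-cut minus the number of tapped edges. Silva and Kschischang \cite{SK} reached this rate without knowledge of the network code. In that setting no secrecy is left once the eavesdropper, Eve, hears as much as a receiver. Public discussion can remove this barrier \cite{Maurer,CN}. Over a broadcast erasure channel it even gives a group key whose rate does not depend on the size of the group \cite{Erasure}.

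Jafari Siavoshani and Fragouli \cite{JF} posed the group key problem for networks that perform random linear coding. They gave an upper bound and a linear scheme, which meet when the source, Alice, has a single receiver. For large groups the two can be far apart, since the bound does not depend on $m$ while the rate of the scheme can decay like $1/m$.

The closest other results concern related models. Khisti \cite{Khisti} obtained secrecy rates independent of the number of receivers for the Gaussian compound wiretap channel, and showed that pairwise bounds are not tight there. He \emph{et al.} \cite{HKY} treated two Gaussian receivers and an unknown eavesdropper. Sun \cite{Sun} studied generic linear keys when the eavesdroppers' subspaces are known. Li and \"Ozg\"ur \cite{LO} bounded the number of channel realizations needed for interference alignment.

We obtain four results for the model of \cite{JF}.
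\begin{enumerate}
\item For all parameters, the capacity of linear protocols, with unlimited interaction, is $\Gamma_q\log q+O(1)$ as $q\to\infty$, where $\Gamma_q$ is the value of an explicit linear program (Theorem~\ref{thm:main}). For $m\ge n_\alice$ equally strong terminals, its limit has a closed form that does not depend on $m$ (Corollary~\ref{cor:closed}).
\item Suppose each terminal receives $n_\bob$ packets, $n_\bob$ divides $n_\alice$, and $m\ge n_\alice/n_\bob$. Then the capacity over \emph{all} protocols is asymptotic to $n_\bob(1-n_\eve/n_\alice)\ell\log q$ as $q,\ell\to\infty$. This holds for every $n_\eve<n_\alice$, even when Eve is much stronger than the terminals (Corollary~\ref{cor:all}).
\item Suppose $n_\bob=n_\eve$, the field is large and packets are long. Then the best linear rate with $N$ time-slots is $m^{-1/\kappa}$ up to factors independent of $m$, where $\kappa=Nn_\bob(n_\alice-n_\bob)$ (Theorems~\ref{thm:delayup} and~\ref{thm:delaylow}).
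\item For $N=1$, $n_\alice=3$ and $n_\bob=n_\eve=2$, we identify the limit of this rate over large prime fields with the reciprocal of the constant in Nagata's conjecture on plane curves (Theorem~\ref{thm:plane}). With eight receivers, for example, it is $17/48$.
\end{enumerate}
We do not prove that linear protocols are optimal for all parameters. Our matching converse for nonlinear protocols is limited to the setting of item~2.

The main idea is to associate a polynomial in Eve's channel with each linear protocol. Its degree is bounded by the packet length, and its order of vanishing at each terminal's channel is essentially at least the key length. A nearest-point argument, borrowed from Kempf \cite{Kempf}, turns this polynomial into a feasible point of the linear program. In the other direction, the Frobenius map turns polynomials into protocols.

Section~\ref{sec:setup} fixes the model and collects some preliminaries. The upper bounds are proved in \S\ref{sec:upper}. The schemes and the capacity results are in \S\ref{sec:ach}.

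\section{Notation and Setup}\label{sec:setup}

\subsection{Notation}
Logarithms are to base two, $[i:j]=\{i,\ldots,j\}$, and $\langle F\rangle$ is the row span of $F$. ``W.h.p.'' means with probability $1-O(1/q)$, where the constant does not depend on $\ell$. We often use that a uniformly random matrix over $\F_q$ fails to have full rank with probability at most $1/(q-1)$. The multiplicity of a polynomial at a point is the least degree of a term in its expansion about that point.

\subsection{Preliminaries}

\begin{lemma}[{\cite[Lemma~8]{DKSS}}]\label{lem:sz}
A nonzero polynomial of degree $D$ has expected multiplicity at most $D/q$ at a uniform point of $\F_q^n$.
\end{lemma}

\begin{lemma}\label{lem:rank}
Let $A(x)$ be a matrix over $\F_q[x_1,\ldots,x_n]$ with entries of degree at most one and generic rank $\nu$. Let $P$ be a nonzero $\nu\times\nu$ minor, with $P=1$ if $\nu=0$. If $A$ has rank at most $\nu-k$ at the generic point of an affine subspace $\Lambda$, then $P$ lies in the $k$th power of the ideal of $\Lambda$. Moreover, $\Ex[\nu-\operatorname{rank}A(x)]\le\nu/q$ for uniform $x\in\F_q^n$.
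\end{lemma}
\begin{proof}
Choose coordinates $(x',x'')$ with $\Lambda=\{x''=0\}$, and write $A=A(x',0)+A''(x'')$ with $A''$ linear. Expand $P$ multilinearly in its columns. Every term that takes more than $\nu-k$ columns from $A(x',0)$ vanishes, which proves the first claim. The second follows by taking $\Lambda$ to be a point and applying Lemma~\ref{lem:sz}.
\end{proof}

\begin{definition}
For a finite nonempty set of points in $\F_q^\kappa$, let $\alpha_s$ be the least degree of a nonzero polynomial over $\overline{\F}_q$ with multiplicity at least $s$ at each of them. The \emph{Waldschmidt constant} of the set is $\hat\alpha=\inf_s\alpha_s/s\ge1$.
\end{definition}

The next bound is the Waldschmidt--Skoda inequality. We recall its proof in positive characteristic, which follows Hochster and Huneke \cite{HH}.

\begin{lemma}\label{lem:ws}
For every $s\ge1$ we have $\hat\alpha\ge\alpha_s/(s+\kappa-1)$.
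\end{lemma}
\begin{proof}
Let $P\ne0$ have degree $D$ and multiplicity at least $k\ge1$ at the points. Let $Q$ be a power of the characteristic and $h=\lceil(s+\kappa-1)Q/k\rceil$. Write $P^h=\sum_a w^aP_a(w)^Q$, where $a$ ranges over $[0:Q-1]^\kappa$. In coordinates $z$ centered at one of the points, write likewise $P^h=\sum_a z^a(P'_a)^Q$.

A monomial $z^{a+Qb}$ of degree at least $(s+\kappa-1)Q$ has $|b|\ge s$. Hence every $P'_a$ has multiplicity at least $s$ at the point. The same holds for the $P_a$, which are linear combinations of the $P'_a$. Some $P_a$ is nonzero, so $\alpha_s\le hD/Q$. Now let $Q\to\infty$.
\end{proof}

\subsection{Problem Statement}
We use the channel of \cite{JF}, with $\ell\ge2$ and $n_\eve<n_\alice$. In time-slot $t\in[1:N]$ Alice sends $X_\alice[t]\in\F_q^{n_\alice\times\ell}$, and node $i\in\{1,\ldots,m,\eve\}$ receives
\begin{equation*}
X_i[t]=F_i[t]X_\alice[t].
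\end{equation*}
The matrices $F_i[t]\in\F_q^{n_i\times n_\alice}$ are independent, uniform, and unknown in advance. Alice and the terminals have independent private randomness. Between and after the transmissions they may talk without limit over a public channel, whose transcript is $T$.

At the end Alice computes a key $K\in\mc K$, and terminal $i$ computes an estimate $K_i$. A rate $R$ is achievable if, along a sequence of protocols with $N\to\infty$, we have $\Pr[K_i\ne K]\to0$ for all $i$, and both $\frac1N\log|\mc K|$ and $\frac1NH(K|T,X_\eve)$ tend to $R$. The capacity $C_s$ is the supremum of the achievable rates.

\begin{definition}\label{def:linear}
In a \emph{linear protocol}, ranks $r_t\in[1:r_{\max}]$ are fixed in advance, where $r_{\max}=\min(n_\alice,\ell-1)$. Alice sends $[\,I_{r_t}\ \ M[t]\,]$, padded with zero rows, where the payloads $M[t]$ are independent and uniform. The terminals publish the first $r_t$ columns of what they receive, and these together form the \emph{header}.

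Every later message, the key $K\in\F_q^k$, and each estimate is an $\F_q$-linear function of the payloads and private uniform symbols of the node that computes it, and of the earlier messages. The coefficients and the schedule may depend arbitrarily on the header. The capacity of such protocols is denoted by $\Cl$.
\end{definition}

This class contains the scheme of \cite{JF}. It allows coding across time-slots and across the symbols of a packet. For a linear protocol, $F_i[t]$ will denote only the first $r_t$ columns of the transfer matrix, and $\Pi_i[t]=\langle F_i[t]\rangle$.

\begin{definition}\label{def:gamma}
Consider a random rank $r\in[1:r_{\max}]$. Given $r$, let $\Pi_1,\ldots,\Pi_m$ be the row spans of independent uniform $n_i\times r$ matrices. Let $U$ be a random subspace of $\F_q^r$, which may depend on all of these. Define $\Gamma_q$ as the value of
\begin{equation*}
\begin{array}{ll}
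\mathrm{maximize}&\min_{i\in[1:m]}\Ex\big[(\ell-r)\dim(U\cap\Pi_i)\big]\\[2pt]
\mathrm{subject\ to}&\Ex[\dim U\mid r,\Pi_1,\ldots,\Pi_m]\le(r-n_\eve)^+ .
\end{array}
\end{equation*}
This is a finite linear program in the joint law of $(r,\Pi_1,\ldots,\Pi_m,U)$.
\end{definition}

\begin{definition}
Fix $\epsilon\in(0,1/2)$. A linear protocol is \emph{$\epsilon$-secure} if, with probability at least $1-\epsilon$, the transfer matrices are such that all estimates equal $K$ identically and $K$ is uniform and independent of Eve's view. Let $\rho_N(m,q)$ be the limit superior, as $\ell\to\infty$, of the largest $k/(N\ell)$ over $\epsilon$-secure linear protocols with $N$ time-slots.
\end{definition}

\section{Upper Bound}\label{sec:upper}

\subsection{Upper Bound for Linear Protocols}
Fix a linear protocol, and put $L_t=\ell-r_t$ and $c_t=(r_t-n_\eve)^+$. Call a value of the header \emph{correct} if all estimates then equal $K$ identically. Given the header and Eve's matrices, her equivocation about $K$ is $k_\eve\log q$ for an integer $k_\eve$. Let $G_t$ be an $r_t\times c_t$ matrix of indeterminates. Its columns stand for a basis of the kernel of $F_\eve[t]$.

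\begin{lemma}\label{lem:poly}
For every correct header there are an integer $k^*\ge0$ and a nonzero polynomial $P(G_1,\ldots,G_N)$ over $\F_q$ with the following properties.
\begin{enumerate}
\item[(a)] On average over Eve's matrices, $\Ex[(k_\eve-k^*)^+]\le5n_\alice\ell N/q$.
\item[(b)] $P$ has degree at most $c_tL_t$ in $G_t$. If $P$ is written in terms of the rows $e_{t,j}G_t$, for any bases $(e_{t,j})_j$ of the spaces $\F_q^{r_t}$, then it has degree at most $L_t$ in each such row.
\item[(c)] For each $i\in[1:m]$, $P$ lies in the $k^*$th power of the ideal generated by the entries of $F_i[1]G_1,\ldots,F_i[N]G_N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $M=(M[t])_t$ and $\mc N_i=\{M:F_i[t]M[t]=0\text{ for all }t\}$. Let $\mc V$ be the space of payloads and private symbols for which all messages after the header are zero. Let $W$ be its projection to the payloads.

Take a point of $\mc V$ with $M\in\mc N_i$, where $i\in[1:m]$, and set the private symbols of terminal $i$ to zero. By induction on the rounds, all messages remain zero. Alice's key is unchanged and the estimate $K_i$ is now zero, so $K=0$. In particular $K$ vanishes on the points of $\mc V$ with $M=0$, and therefore defines a linear map on $W$. Its kernel $W_0$ satisfies
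\begin{equation}\label{eq:W}
W\cap\mc N_i\subseteq W_0\quad(i\in[1:m]),\qquad k_\eve=\dim(W\cap\mc N_\eve)-\dim(W_0\cap\mc N_\eve).
\end{equation}

For $u=(u_t)_t$ with $u_t$ of size $c_t\times L_t$, write $Gu=(G_tu_t)_t$. Let $d(G)$ and $d_0(G)$ be the dimensions of the kernels of $u\mapsto Gu\bmod W$ and $u\mapsto Gu\bmod W_0$. Let $d^*$ and $d_0^*$ be their generic values, and set $k^*=d^*-d_0^*$. Let $P$ be a nonzero minor of largest size of the second map.

(a) Take each $G_t$ uniform, coupled with $F_\eve[t]$ so that its column span equals $\ker F_\eve[t]$ except with probability $2/(q-1)\le4/q$. Suppose the coupling fails in $J$ time-slots. Changing $\mc N_\eve$ in one time-slot changes $k_\eve$ by at most $n_\alice\ell$, and $d_0(G)\ge d_0^*$. Hence
\begin{equation*}
k_\eve\le d(G)-d_0(G)+n_\alice\ell J\le k^*+(d(G)-d^*)+n_\alice\ell J .
\end{equation*}
The term $d(G)-d^*$ is nonnegative, and by Lemma~\ref{lem:rank} its mean is at most $n_\alice\ell N/q$.

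(b) Only $c_tL_t$ columns of the matrix involve $G_t$. The part of the matrix that involves the row $g=e_{t,j}G_t$ factors through $u\mapsto gu_t$, so it has rank at most $L_t$. Multilinear expansion of $P$ gives both bounds.

(c) At the generic point of the subspace $\{G:F_i[t]G_t=0\text{ for all }t\}$ we have $Gu\in\mc N_i$ for all $u$. By \eqref{eq:W} the two kernels coincide there, so $d_0=d\ge d^*=d_0^*+k^*$. Now apply Lemma~\ref{lem:rank}.
\end{proof}

\begin{lemma}\label{lem:flag}
For every correct header there are random subspaces $U_t\subseteq\F_q^{r_t}$ such that $\Ex\dim U_t\le c_t$ for all $t$, and
\begin{equation*}
\sum_tL_t\,\Ex\dim(U_t\cap\Pi_i[t])\ge k^*\qquad\text{for all }i\in[1:m].
\end{equation*}
\end{lemma}
\begin{proof}
For a choice of bases $e=(e_{t,j})$, each monomial of $P$ has a vector of degrees in the rows $e_{t,j}G_t$. Let $\Delta_e$ be the convex hull of these vectors. Among the finitely many $e$, choose one for which $\Delta_e$ is farthest from the origin in Euclidean distance. Let $x$ be the point of $\Delta_e$ nearest to the origin. Then $x\cdot y\ge\|x\|^2$ for all $y\in\Delta_e$.

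By Lemma~\ref{lem:poly}(b), $0\le x_{t,j}\le L_t$ and $\sum_jx_{t,j}\le c_tL_t$. Put
\begin{equation*}
U_t(\tau)=\operatorname{span}\{e_{t,j}:x_{t,j}>\tau\},
\end{equation*}
and let $U_t=U_t(\tau)$ with $\tau$ uniform on $[0,L_t]$. Then $\Ex\dim U_t\le c_t$.

Fix $i$. A flag and a subspace always have a common adapted basis. So there are bases $e'$ with $U_t(\tau)=\operatorname{span}\{e'_{t,j}:x_{t,j}>\tau\}$ for all $\tau$, and with $\Pi_i[t]=\operatorname{span}\{e'_{t,j}:j\in\mc J_t\}$ for some sets $\mc J_t$. Each $e_{t,j}$ is a combination of vectors $e'_{t,j'}$ with $x_{t,j'}\ge x_{t,j}$. Hence $x\cdot y\ge\|x\|^2$ also holds on $\Delta_{e'}$.

By the choice of $e$, the set $\Delta_{e'}$ contains a point $y$ with $\|y\|\le\|x\|$. This point satisfies $\|y-x\|^2\le0$, so $x\in\Delta_{e'}$. By Lemma~\ref{lem:poly}(c), every point $y$ of $\Delta_{e'}$ has $\sum_t\sum_{j\in\mc J_t}y_{t,j}\ge k^*$. Therefore
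\begin{equation*}
k^*\le\sum_t\sum_{j\in\mc J_t}x_{t,j}=\sum_t\int_0^{L_t}\dim\big(U_t(\tau)\cap\Pi_i[t]\big)\,d\tau .\qedhere
\end{equation*}
\end{proof}

\begin{theorem}\label{thm:linup}
For all parameters, $\Cl\le(\Gamma_q+5n_\alice\ell/q)\log q$.
\end{theorem}
\begin{proof}
Two distinct linear maps disagree on at least half of their inputs. So along an achieving sequence, the probability of an incorrect header tends to zero. For such headers set $k^*=0$ and $U_t=0$. Lemma~\ref{lem:poly}(a) gives
\begin{equation*}
H(K|T,X_\eve)\le(\Ex k^*+5n_\alice\ell N/q)\log q+o(N).
\end{equation*}
Choose $t$ uniformly in $[1:N]$. By Lemma~\ref{lem:flag}, the law of $(r_t,\Pi_1[t],\ldots,\Pi_m[t],U_t)$ is feasible in Definition~\ref{def:gamma}, and its value is at least $\Ex k^*/N$.
\end{proof}

\subsection{Upper Bound for a Fixed Number of Time-Slots}

\begin{theorem}\label{thm:delayup}
Let $n_1=\cdots=n_m=n_\eve=n_\bob\ge1$ and $\kappa=Nn_\bob(n_\alice-n_\bob)$. For all sufficiently large $q$,
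\begin{equation*}
\rho_N(m,q)\le6n_\bob\,m^{-1/\kappa}.
\end{equation*}
\end{theorem}
\begin{proof}
Take an $\epsilon$-secure protocol. With probability at least $1/3$, the header is such that the conditional probability of success is at least $1/4$. Such a header is correct, and success means $k_\eve=k$. Markov's inequality and Lemma~\ref{lem:poly}(a) then give $k\le k^*+20n_\alice\ell N/q$.

Put $\kappa'=n_\bob\sum_tc_t\le\kappa$. If $\kappa'=0$ then $k^*=0$, so assume $\kappa'\ge1$. W.h.p., in every time-slot with $c_t>0$, each $F_i[t]$ is row-equivalent to a matrix $[\,I\ \ \Theta_i[t]\,]$. Given this event, $\Theta_1,\ldots,\Theta_m$ are independent uniform points of $\F_q^{\kappa'}$.

Matrices of the form $G_t=\left[\begin{smallmatrix}-\Theta[t]\\ I\end{smallmatrix}\right]g_t$, with $g_t$ square, are Zariski dense. So we can fix the $g_t$ over $\overline{\F}_q$ so that $P$ becomes a nonzero polynomial in $\Theta$. By Lemma~\ref{lem:poly}, its degree is at most $\sum_t\min(n_\bob,c_t)L_t$, and its multiplicity at each $\Theta_i$ is at least $k^*$. Thus, with probability at least $1/3-O(1/q)$, the Waldschmidt constant of these points satisfies
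\begin{equation}\label{eq:wald}
\frac{k}{N\ell}\le\frac{\min(n_\bob,n_\alice-n_\bob)}{\hat\alpha}+\frac{20n_\alice}{q}.
\end{equation}

If $\binom{D+\kappa'}{\kappa'}\le m$, then w.h.p.\ no nonzero polynomial of degree at most $D$ vanishes at all $m$ points. This is because the interpolation determinant is a nonzero polynomial in their coordinates. Hence w.h.p.
\begin{equation*}
m<\binom{\alpha_1+\kappa'}{\kappa'}\le\big(\mathrm e(1+\alpha_1/\kappa')\big)^{\kappa'}\le(2\mathrm e\hat\alpha)^{\kappa'},
\end{equation*}
where the last step uses Lemma~\ref{lem:ws} and $\hat\alpha\ge1$. For large $q$ some header satisfies both this and \eqref{eq:wald}. Since $2\mathrm e<6$, the theorem follows.
\end{proof}

\subsection{Upper Bound for Arbitrary Protocols}
We need to know that a random projection retains almost as much entropy as any fixed one. For wireless channels, statements of this kind are known as least alignment or aligned image bounds \cite{LA,DJ}. Here the same projection acts on all $\ell$ columns, and the statement becomes a finite field Kakeya estimate. It is an averaged form of \cite[Theorem~1.3]{GR}, and we prove it by the method of \cite{DKSS,GR}.

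\begin{lemma}\label{lem:kakeya}
Let $Y=(Y[t])_{t\le N}$ be random matrices of size $(c+n)\times\ell$, jointly distributed with a discrete variable $\Omega$. Let $\Theta[t]\in\F_q^{n\times c}$ be uniform and independent of each other and of $(Y,\Omega)$. Put $Z[t]=[\,\Theta[t]\ \ I_n\,]Y[t]$. Then, for any fixed $n\times(c+n)$ matrices $A[t]$,
\begin{equation*}
H(Z|\Theta,\Omega)\ge H\big((A[t]Y[t])_t\,\big|\,\Omega\big)-5n\ell N.
\end{equation*}
\end{lemma}
\begin{proof}
\emph{Step 1.} Fix $\mc S\subseteq\F_q\setminus\{0\}$ of size $\sigma\ge1$. Suppose $\mc Y\subseteq\F_q^D$ is such that every $x\in\F_q^D$ has a $y$ with $x+\tau y\in\mc Y$ for all $\tau\in\mc S$. We claim that $|\mc Y|\ge(\sigma/2)^D$.

For an integer $h\ge1$ put $\mu=h+\lceil hq/\sigma\rceil$. If $|\mc Y|\binom{\mu+D-1}{D}<\binom{hq-1+D}{D}$, then some nonzero polynomial of degree less than $hq$ has multiplicity at least $\mu$ on $\mc Y$. Each of its Hasse derivatives of order less than $h$ has more than $hq$ zeros along $\tau\mapsto x+\tau y$, counted with multiplicity, and so vanishes at $x$. The polynomial thus has multiplicity at least $h$ everywhere, contrary to Lemma~\ref{lem:sz}. Letting $h\to\infty$ gives $|\mc Y|\ge(q\sigma/(q+\sigma))^D\ge(\sigma/2)^D$.

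\emph{Step 2.} Suppose the hypothesis of Step~1 holds only for $x$ in a nonempty set $\mc X$. By a union bound over random translates, $\F_q^D$ is covered by at most $(1+D\ln q)q^D/|\mc X|$ translates of $\mc X$. Applying Step~1 to the union of the same translates of $\mc Y$ gives
\begin{equation*}
|\mc X|\le(1+D\ln q)(2q/\sigma)^D|\mc Y|.
\end{equation*}
Now let $x,y$ be random vectors in $\F_q^d$, and consider jointly typical pairs of sequences for many independent copies of $(x,y)$. Take $\mc X$ to be the set of their first components, and $\mc Y$ the set of their combinations $x+\tau y$ with $\tau\in\mc S$. Comparing exponents yields
\begin{equation*}
\max_{\tau\in\mc S}H(x+\tau y)\ge H(x)-d\log(2q/\sigma).
\end{equation*}
This bounds the $\sigma$th smallest of the $q-1$ entropies $H(x+\tau y)$, $\tau\ne0$. Their mean is therefore at least $H(x)-d\log(4\mathrm e)\ge H(x)-4d$.

\emph{Step 3.} Let $N=1$, let $\Omega$ be constant, and put $d=n\ell$. If $E'$ is a uniform matrix and $\tau\ne0$, then $E=A+\tau E'$ is uniform. Step~2 with $x=AY$ and $y=E'Y$, for each value of $E'$, gives $H(EY|E)\ge H(AY)-4d$. When the last $n$ columns of $E$ are invertible, $EY$ is equivalent to $[\,\Theta\ \ I_n\,]Y$ with $\Theta$ uniform. The remaining $E$ contribute at most $d\log q/(q-1)\le d$. This proves the case $N=1$.

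In general, replace $A[t]Y[t]$ by $Z[t]$ for one $t$ at a time. At each step apply the case $N=1$, conditionally on $\Omega$ and on the matrices and outputs of the other time-slots.
\end{proof}

\begin{theorem}\label{thm:allup}
Let $n_1=\cdots=n_m=n_\bob\in[1:n_\alice]$ and $j=\min(m,\lfloor n_\alice/n_\bob\rfloor)$. Then, for all $q$ and $\ell$,
\begin{equation*}
C_s\le\frac{n_\alice-n_\eve}{j}\,\ell\log q+7n_\alice\ell+2n_\alice^2\log q .
\end{equation*}
\end{theorem}
\begin{proof}
Write $b=n_\bob$, $c=n_\alice-n_\eve$, $\lambda=N\ell\log q$ and $\delta=5n_\alice\ell N$.

\emph{Step 1: reduction.} Once $T$ and $X_i$ are fixed, the private randomness of terminal $i$ enters the joint law only through the requirement that it produce that terminal's messages. It is therefore conditionally independent of $K$. Fano's inequality then gives $H(K|T,X_i)\le\eta$ for all $i$, where $\eta=o(N)$.

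When the $jb$ rows of $F_1[t],\ldots,F_j[t]$ are independent, complete them by a fixed rule to an invertible matrix $B[t]$. Call the time-slot \emph{good} if, in addition, the last $n_\eve$ columns of $F_\eve[t]B[t]^{-1}$ are invertible. Let $\Omega$ consist of $T$, the matrices $F_1,\ldots,F_j$, the set of good time-slots, and Alice's inputs in all other time-slots.

In a good time-slot let $y_1,\ldots,y_{n_\alice}$ be the rows of $BX_\alice$, so that $X_i$ is the $i$th block of $b$ rows. Given the transfer matrices, Eve's observation is equivalent to
\begin{equation*}
z_a=y_a+\sum_{a'\le c}\Theta_{aa'}y_{a'},\qquad c<a\le n_\alice .
\end{equation*}
Extend $\Theta$ by fresh uniform entries in the other time-slots. Since Eve is passive, $\Theta$ is uniform and independent of $(X_\alice,K,\Omega)$. Let $Y_s$ and $Z_s$ collect the rows $y_a$ and $z_a$ with $a\le s$ over all good time-slots, and put $h=H(K|Z_{n_\alice},\Theta,\Omega)$.

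Revealing $F_1,\ldots,F_j,F_\eve$ to Eve costs at most $2n_\alice^2N\log q$ bits. Revealing the inputs in the time-slots that are not good costs at most $2n_\alice\lambda/(q-1)\le2n_\alice\ell N$ bits. Hence
\begin{equation}\label{eq:genie}
H(K|T,X_\eve)\le h+2n_\alice\ell N+2n_\alice^2N\log q .
\end{equation}
From now on $X_i$ is restricted to the good time-slots. We still have $H(K|X_i,\Omega)\le\eta$ for $i\le j$. By \eqref{eq:genie}, it suffices to prove
\begin{equation}\label{eq:goal}
h\le c\lambda/j+\delta+2\eta .
\end{equation}
Since $h\le b\lambda+\eta$, we may assume $jb\ge c$. Put $i_0=\lceil c/b\rceil\le j$.

\emph{Step 2: each terminal costs one key length.} For $i_0\le i\le j$ define
\begin{equation*}
f_i=H(Y_{ib}|Z_{ib},\Theta,\Omega),\qquad f'_i=H(Y_{ib}|Z_{ib},\Theta,\Omega,K).
\end{equation*}
As $Z_{ib}$ is part of $Z_{n_\alice}$ and $Y_{ib}$ contains $X_1$,
\begin{equation}\label{eq:drop}
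f_i-f'_i=I(K;Y_{ib}|Z_{ib},\Theta,\Omega)\ge h-\eta .
\end{equation}
For $i>i_0$, the pair $(Z_{(i-1)b},X_i)$ consists of $ib-c$ linear combinations of the rows of $Y_{ib}$ in each time-slot, as does $Z_{ib}$. Apply Lemma~\ref{lem:kakeya} for each fixed value of the coefficients of this pair, and average. This gives
\begin{equation}\label{eq:step}
f_i\le H(Y_{ib}|Z_{(i-1)b},X_i,\Theta,\Omega)+\delta\le f'_{i-1}+\eta+\delta .
\end{equation}

For $i=i_0$, compare $Z_{i_0b}$ instead with the last $i_0b-c$ rows of $X_{i_0}$. The other rows of $X_{i_0}$ have entropy at most $(c-(i_0-1)b)\lambda$. For each $i<i_0$,
\begin{equation*}
H(X_i|X_{i_0},\Omega)\le H(X_i|K,\Omega)+\eta\le b\lambda-h+2\eta .
\end{equation*}
Thus $f_{i_0}\le c\lambda-(i_0-1)(h-2\eta)+\delta$. Together with \eqref{eq:drop} and \eqref{eq:step}, this gives $0\le f'_j\le c\lambda-j(h-2\eta)+j\delta$, which is \eqref{eq:goal}.
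\end{proof}

\section{Asymptotic Achievability Scheme}\label{sec:ach}

We say that a node \emph{knows} a linear functional of the payloads if it can compute that functional from its packets and the messages sent so far. All our schemes end with the following standard multicast step, as in \cite{Erasure,JF}.

\begin{lemma}\label{lem:distil}
Let $q\ge m$, and let $\mc U$ be a space of functionals chosen on the basis of the header. Suppose each terminal knows a $k$-dimensional subspace of $\mc U$. Then one linear message gives all terminals a common key in $\F_q^k$. The key is uniform and independent of Eve's view whenever she knew no nonzero element of $\mc U$ before that message.
\end{lemma}
\begin{proof}
A vector space over $\F_q$ is not a union of $q$ proper subspaces. So the $m$ given subspaces have a common complement $\mc U_0$ in $\mc U$, which can be built one vector at a time. Alice publishes the values of $\mc U_0$, after which every terminal knows $\mc U$. The key consists of the values of a basis of a complement of $\mc U_0$. Under the stated condition, the values of a basis of $\mc U$ are uniform and independent of Eve's earlier view, which gives secrecy.
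\end{proof}

We can now state the main result. Its scheme groups time-slots with equal channel states, an idea familiar from ergodic interference alignment \cite{Nazer}.

\begin{theorem}\label{thm:main}
For all $m$, $\ell$, $n_\alice$, $n_1,\ldots,n_m$, $n_\eve$, and all $q\ge m$,
\begin{equation*}
\Gamma_q(\log q-1)\le\Cl\le(\Gamma_q+5n_\alice\ell/q)\log q .
\end{equation*}
In particular, $\Cl=\Gamma_q\log q+O(1)$ as $q\to\infty$ with the other parameters fixed.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:linup}. For the lower bound we may assume $q>2$. Fix an optimal law in Definition~\ref{def:gamma} and a small $\gamma>0$. Alice uses each rank in the proportion given by this law. After the header is published, she groups the time-slots by their state $(r,\Pi_1,\ldots,\Pi_m)$. States with $r\le n_\eve$ have $U=0$ and are discarded.

Consider a group of $n$ time-slots. Put $c=r-n_\eve$ and $n_0=(1-1/\log q-\gamma)n$. Form a list $V_1,V_2,\ldots$ in which each subspace $V\subseteq\F_q^r$ occurs $\lfloor n_0\Pr[U=V\mid\text{state}]\rfloor$ times. The list has at most $n_0$ entries, and their dimensions sum to at most $n_0c$. Choose independent uniform scalars $y_{a,t}$, and define
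\begin{equation*}
\phi:\bigoplus_aV_a\to(\F_q^r)^n,\qquad\phi(u)_t=\sum_ay_{a,t}u_a .
\end{equation*}

Let $u\ne0$ have components that span a subspace $S$ of dimension $d$. The vectors $\phi(u)_t$ are then independent and uniform on $S$. A fixed nonzero vector lies in $\Pi_\eve[t]$ with probability at most $q^{-c}$. So the events $\phi(u)_t\in\Pi_\eve[t]$ are independent, and each has probability at most $q^{-d}+q^{-c}\le2q^{-\min(c,d)}$.

At most $q^{n_0\min(c,d)}$ tuples $u$ span a given $S$. The probability that one of them has $\phi(u)_t\in\Pi_\eve[t]$ for all $t$ is therefore at most
\begin{equation*}
2^nq^{-(n-n_0)\min(c,d)}\le q^{-\gamma n}.
\end{equation*}
There are finitely many $S$. Hence, for large $n$, we can fix the $y_{a,t}$ so that $\phi$ is injective and its image meets $\bigoplus_t\Pi_\eve[t]$ trivially with probability $1-O(q^{-\gamma n})$.

Apply the image of $\phi$ to each of the $\ell-r$ payload columns. Let $\mc U$ be the direct sum of the resulting spaces of functionals over all groups. With probability tending to one, Eve knows no nonzero element of $\mc U$. Terminal $i$ has the same subspace $\Pi_i$ throughout a group, so it knows $\phi(\bigoplus_a(V_a\cap\Pi_i))$ on each column. By the law of large numbers, every terminal knows at least $N(1-1/\log q-\gamma)\Gamma_q-o(N)$ dimensions of $\mc U$, with probability tending to one. Apply Lemma~\ref{lem:distil} and let $\gamma\to0$.
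\end{proof}

\begin{remark}
Neither half of the proof uses the particular law of the terminals' matrices. Theorem~\ref{thm:main} holds for any joint law of $(F_1,\ldots,F_m)$, i.i.d.\ over time, if that law is used in Definition~\ref{def:gamma} and Eve's matrix stays uniform and independent. So it also covers terminals that share links of the network.
\end{remark}

\begin{corollary}\label{cor:closed}
If $n_1=\cdots=n_m=n_\bob$ and $m\ge n_\alice$, then
\begin{equation*}
\lim_{q\to\infty}\frac{\Cl}{\log q}=\max_{r\in[1:r_{\max}]}\ \min(n_\bob,r)\Big(1-\frac{n_\eve}{r}\Big)^+(\ell-r).
\end{equation*}
For smaller $m$ the right-hand side is still asymptotically achievable.
\end{corollary}
\begin{proof}
For the lower bound fix $r$, and take $U=\F_q^r$ with probability $(1-n_\eve/r)^+$ and $U=0$ otherwise. For the upper bound it suffices to show that for each $r$, w.h.p., all subspaces $U$ satisfy
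\begin{equation}\label{eq:stable}
\frac1m\sum_{i=1}^m\dim(U\cap\Pi_i)\le\frac{\min(n_\bob,r)}{r}\dim U .
\end{equation}
This is trivial for $r\le n_\bob$. For $r>n_\bob$ and $q\ge r$, choose $\xi_1,\ldots,\xi_r\in\F_q^{n_\bob}$ such that any $n_\bob$ of them are independent. Consider the map
\begin{equation*}
(\F_q^{n_\bob})^r\to\F_q^r\otimes\F_q^{n_\bob},\qquad(a_i)_i\mapsto\sum_{i=1}^ra_iF_i\otimes\xi_i .
\end{equation*}
If $F_i$ selects the coordinates $i,\ldots,i+n_\bob-1$ modulo $r$, then each coordinate is selected exactly $n_\bob$ times, and the map is bijective. Its determinant is thus a nonzero polynomial in the $F_i$, so the map is bijective w.h.p. It then embeds $\bigoplus_{i\le r}(U\cap\Pi_i)$ in $U\otimes\F_q^{n_\bob}$, which gives $\sum_{i\le r}\dim(U\cap\Pi_i)\le n_\bob\dim U$. Averaging over all sets of $r$ terminals proves \eqref{eq:stable}.
\end{proof}

\begin{corollary}\label{cor:all}
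Let $n_1=\cdots=n_m=n_\bob$, where $n_\bob$ divides $n_\alice$ and $m\ge n_\alice/n_\bob$. For every $n_\eve<n_\alice$, the capacity over all protocols satisfies
\begin{equation*}
\lim_{q,\ell\to\infty}\frac{C_s}{\ell\log q}=n_\bob\Big(1-\frac{n_\eve}{n_\alice}\Big).
\end{equation*}
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:allup} with $j=n_\alice/n_\bob$. For the lower bound, apply Theorem~\ref{thm:main} with $r=n_\alice$ and the choice of $U$ in the previous proof.
\end{proof}

\begin{remark}
If $n_\bob\le n_\alice$ does not divide $n_\alice$ and $m\ge\lfloor n_\alice/n_\bob\rfloor$, the same two bounds differ asymptotically by the factor $(n_\alice/n_\bob)/\lfloor n_\alice/n_\bob\rfloor$. We do not close this gap.
\end{remark}

\begin{example}
Take $n_\alice=60$ and $n_\bob=15$, as in \cite{JF}, and let $n_\eve=45$. For large $q$ and $\ell$, in units of $\ell\log q$, the upper bound of \cite{JF} is $15$ and its scheme achieves $15/m$. By Corollary~\ref{cor:all}, the capacity is $15/4$ for every $m\ge4$.
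\end{example}

\subsection{Special Case: Achievability Scheme for Few Time-Slots}
The scheme above waits for the joint state of all terminals to repeat, which takes a time exponential in $m$. We now go in the direction opposite to Lemma~\ref{lem:poly} and build a protocol from a polynomial. The use of Frobenius powers to obtain nearly linear presentations is inspired by lim Ulrich sequences \cite{Ma}. Long packets play a role similar to that of long secrets in \cite{AA}.

\begin{theorem}\label{thm:delaylow}
In the setting of Theorem~\ref{thm:delayup}, put $d=\lfloor4m^{1/\kappa}\rfloor$, and assume $q\ge1+((m+1)N+\kappa d)/\epsilon$. Then
\begin{equation*}
\rho_N(m,q)\ge\frac{m^{-1/\kappa}}{24\sqrt\kappa}.
\end{equation*}
An $\epsilon$-secure linear protocol attains this lower bound on $k/(N(\ell-n_\alice))$ with payload length $\ell-n_\alice\le n_\alice^2m^2(48p\kappa^{3/2})^\kappa$, where $p$ is the characteristic of $\F_q$.
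\end{theorem}
\begin{proof}
Let $Q$ be the least power of $p$ with $Q\ge3\kappa^{3/2}d^2$. Put $L=dQ^{\kappa-1}$ and $c=n_\alice-n_\bob$.

\emph{Step 1: scalar channels.} Alice uses rank $n_\alice$ and payloads of length $n_\bob cL$. Except with probability $(m+1)N/(q-1)$, every transfer matrix is row-equivalent to some $[\,I\ \ \Theta\,]$. Its owner then observes $M'+\Theta M''$, where $M'$ holds the first $n_\bob$ rows of the payload and $M''$ holds the others.

Split the columns into blocks of length $L$, one for each entry $(a,b)$ of $\Theta$. In block $(a,b)$, Alice publishes all rows of $M''$ except row $b$. Call that row $y$, and call row $a$ of $M'$ in this block $x$. The other rows of $M'$ remain unpublished and are independent and uniform. So all that the observer learns about $(x,y)$ is $x+\Theta_{ab}y$.

Over $N$ time-slots we obtain $\kappa$ pairs $x_j,y_j\in\F_q^L$. Each observer has its own independent uniform point $\theta\in\F_q^\kappa$ and learns $x_j+\theta_jy_j$ for all $j$. Write $\theta^{1/Q}$ for the coordinatewise $Q$th root, which is a bijection of $\F_q^\kappa$.

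\emph{Step 2: the space $\mc U$.} We have $m\binom{2\kappa-1}{\kappa}<m4^\kappa<(d+1)^\kappa$. So there is a nonzero $P\in\F_q[w_1,\ldots,w_\kappa]$, of degree at most $d$ in each variable, that has multiplicity at least $\kappa$ at the point $\theta^{1/Q}$ of every terminal.

Let $\mc B$ be the space of polynomials of degree less than $Q$ in each variable. Let $\mc B_j\subseteq\mc B$ consist of those of degree less than $d$ in $w_j$. Since $\dim\mc B_j=L$, we may regard $x_j$ and $y_j$ as linear forms on $\mc B_j$. Let $\mc U$ consist of the functionals $\sum_j(x_j(g_j)+y_j(h_j))$, with $g_j,h_j\in\mc B_j$, for which
\begin{equation*}
\sum_j(w_j^Qg_j-h_j)\in P\cdot\mc B .
\end{equation*}
An observer with point $\theta$ knows such a functional exactly when $h_j=\theta_jg_j$ for all $j$. The part of $\mc U$ that it knows is thus the space of tuples $(g_j)_j$ with
\begin{equation}\label{eq:syz}
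\sum_j(w_j^Q-\theta_j)g_j=Pf\quad\text{for some }f\in\mc B .
\end{equation}
Put $z=w-\theta^{1/Q}$. In characteristic $p$ we have $w_j^Q-\theta_j=z_j^Q$. So $\mc B$ maps isomorphically, as a vector space, onto the local algebra $\mc A=\F_q[z]/(z_1^Q,\ldots,z_\kappa^Q)$.

\emph{Step 3: Eve.} Except with probability $\kappa d/q$, Eve's point has $P(\theta^{1/Q})\ne0$. Then $P$ is a unit of $\mc A$, and \eqref{eq:syz} forces $f=0$. The monomials divisible by $w_j^Q$ in \eqref{eq:syz} then show that $g_j=0$ for each $j$. So Eve knows no nonzero element of $\mc U$.

\emph{Step 4: the terminals.} At a terminal's point, multiplication by $P$ on $\mc A$ maps the span of the monomials in $z$ of degree at least $\tau$ into the span of those of degree at least $\tau+\kappa$. The dimension of its kernel is therefore at least the number of monomials with degree in $[\tau:\tau+\kappa-1]$, for any $\tau$.

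The degree of a uniformly chosen monomial of $\mc A$ has variance at most $\kappa Q^2/12$. By Chebyshev's inequality, at least $2/3$ of the $Q^\kappa$ monomials have degree in an interval of length $Q\sqrt\kappa$. The integers in this interval are covered by at most $2Q/\sqrt\kappa$ runs of $\kappa$ consecutive integers. Hence the kernel has dimension at least $\sqrt\kappa\,Q^{\kappa-1}/3$.

Let $\mc B'\subseteq\mc B$ be spanned by the monomials in $w$ that have at most one exponent greater than or equal to $Q-d$. Its codimension is at most
\begin{equation*}
\kappa^2d^2Q^{\kappa-2}/2\le\sqrt\kappa\,Q^{\kappa-1}/6 .
\end{equation*}
For $f\in\mc B'$ we can write $Pf=f_0+\sum_jw_j^Qg_j$ with $f_0\in\mc B$ and $g_j\in\mc B_j$. If $f$ also lies in the kernel, then $f_0+\sum_j\theta_jg_j=0$, so \eqref{eq:syz} holds. Distinct such $f$ give distinct $(g_j)_j$. Each terminal therefore knows at least $\sqrt\kappa\,Q^{\kappa-1}/6$ dimensions of $\mc U$.

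Lemma~\ref{lem:distil} now gives an $\epsilon$-secure protocol with
\begin{equation*}
\frac{k}{N(\ell-n_\alice)}=\frac{k}{\kappa L}\ge\frac1{6d\sqrt\kappa}\ge\frac{m^{-1/\kappa}}{24\sqrt\kappa}.
\end{equation*}
The length bound follows from $L\le Q^\kappa$ and $Q\le48p\kappa^{3/2}m^{2/\kappa}$. For longer packets, repeat the construction on disjoint sets of columns with the same $P$. This does not change the failure event.
\end{proof}

\begin{remark}
Fix $n_\alice$, $n_\bob=n_\eve$, $p$ and $\epsilon$. With $N=\lceil\log m\rceil$ time-slots, the normalized rate is $\Omega(1/\sqrt{\log m})$. With $N=\lceil\log m/\log\log m\rceil$ it is $\Omega((\log m)^{-3/2})$, and a packet length and field size polynomial in $m$ suffice. By Theorem~\ref{thm:delayup}, over sufficiently large fields a linear protocol needs $\Omega(\log m/\log\log m)$ time-slots for any inverse polylogarithmic rate, and $\Omega(\log m)$ for a constant rate.
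\end{remark}

\subsection{Special Case: One Time-Slot and Three Packets}
Here the kernel of each full-rank transfer matrix is a point of the projective plane, and the two bounds can be made to meet. Let $a_s$ be the least degree of a complex plane curve with multiplicity at least $s$ at $m$ very general points. Their Waldschmidt constant is $\hat a_m=\lim_sa_s/s$.

\begin{theorem}\label{thm:plane}
Let $n_\alice=3$ and $n_1=\cdots=n_m=n_\eve=2$. As $q\to\infty$ through the primes, $\rho_1(m,q)\to1/\hat a_m$.
\end{theorem}
\begin{proof}
Fix $s$. The existence of a curve of given degree with multiplicity $s$ at $m$ points is a rank condition on a matrix whose entries are integer polynomials in the coordinates of the points. This has two consequences. Over every $\F_q$, any $m$ points admit such a curve of degree $D=a_s$. For large primes $q$, random points have $\alpha_s\ge a_s$ w.h.p. The second fact, Lemma~\ref{lem:ws} and \eqref{eq:wald} give $\limsup_q\rho_1\le(s+1)/a_s$.

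For the lower bound, note that all transfer matrices have rank two w.h.p. Let $P\ne0$ be a form of degree $D$ with multiplicity at least $s$ at the terminals' kernels. Put $C=\F_q[w_1,w_2,w_3]/(P)$, and let $Q>D$ be a power of $q$. The graded pieces of $C$ satisfy
\begin{equation*}
\dim C_{Q-1}=DQ-\tbinom D2,\qquad\dim C_{2Q-1}=2DQ-\tbinom D2 .
\end{equation*}
Regard the three payload rows $M_j$ as linear forms on $C_{Q-1}$. Let $\mc U$ consist of the functionals $\sum_jM_j(g_j)$ with $\sum_jw_j^Qg_j=0$ in $C$.

Consider an observer whose transfer matrix has rows $u$ and $v$, viewed as linear forms in $w$. It knows the functionals with $g_j=u_jg+v_jg'$ for some $g,g'\in C_{Q-1}$. Since $\sum_ju_jw_j^Q=u^Q$, the part of $\mc U$ that it knows is the kernel of
\begin{equation*}
\psi:C_{Q-1}^2\to C_{2Q-1},\qquad(g,g')\mapsto u^Qg+v^Qg' .
\end{equation*}

For Eve, w.h.p.\ $P$ does not vanish at the point $u=v=0$. Then $P,u^Q,v^Q$ is a regular sequence. A kernel element has $g'\in u^QC$, so $g'=0$ by degree, and then $g=0$. Thus Eve knows no nonzero element of $\mc U$, whatever $Q$ is.

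For a terminal, complete $u,v$ to a coordinate system and set the third coordinate to one. This maps the cokernel of $\psi$ onto $\mc A/P\mc A$, where $\mc A=\F_q[u,v]/(u^Q,v^Q)$. The dimension of $\mc A/P\mc A$ equals that of the kernel of $P$ on $\mc A$. As in Step~4 above, this is at least the number of monomials with degree in $[Q-s:Q-1]$, and hence at least $s(Q-s)$. Therefore
\begin{equation*}
\dim\ker\psi\ge s(Q-s)-\tbinom D2 .
\end{equation*}
Apply Lemma~\ref{lem:distil} and let $Q\to\infty$. We get $\rho_1\ge s/a_s$ for all large primes $q$. Letting $s\to\infty$ in the two bounds completes the proof.
\end{proof}

\begin{example}
The classical values of $\hat a_m$ for $m\le9$ \cite{Nagata60} give the following limits.
\begin{equation*}
\begin{array}{c|ccccccccc}
m&1&2&3&4&5&6&7&8&9\\\hline
\lim\rho_1&1&1&2/3&1/2&1/2&5/12&8/21&17/48&1/3
\end{array}
\end{equation*}
For $m\ge10$, Nagata's conjecture amounts to $\hat a_m=\sqrt m$ \cite{RS}. By Theorem~\ref{thm:plane}, it is equivalent to the statement that the limiting linear key rate is $1/\sqrt m$ for all such $m$. Nagata \cite{Nagata59} proved the conjecture when $m$ is a square, and a proof for all $m\ge10$ is announced in the preprint \cite{OAI}. None of our theorems depends on that preprint. For comparison, with unlimited delay Corollary~\ref{cor:closed} gives the normalized linear rate $2/3$ for every $m\ge3$.
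\end{example}

\end{document}
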